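# The Number of Conditional Counts in Lifted Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When lifted inference sums parameters out of a parfactor, it counts the solutions of the constraints given the values of the remaining parameters. Systems with expressive constraint languages create one parfactor per distinct count, which can be far fewer than conversion to normal form creates. We determine asymptotically how many distinct counts can arise from inequality constraints on $k$ parameters over one population. Without constants, and for a population of size $k^\alpha$ with fixed $\alpha\ge1$, the maximum is $\varpi_k^{\alpha/(\alpha+1)+o(1)}$, where $\varpi_k$ is the Bell number. For populations of size at least $2^{\sqrt k\log^4k}$, again without constants, it is $\varpi_{k-\tilde\Theta(\sqrt k)}$. Over all population sizes and numbers of constants, it is $2^{k^2/4+O(k\log k)}$. In each case, some marginal of a single Boolean parfactor needs that many table entries when written as a product of parfactors, in any constraint language.

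## 1 INTRODUCTION

Lifted variable elimination (Poole, 2003; de Salvo Braz et al., 2007; Milch et al., 2008) performs one computation on behalf of many ground factors. When parameters disappear from a parfactor, its table is raised to the number of ways to assign them. This *conditional count* may depend on the values of the parameters that remain. In that case the parfactor is divided into pieces on which the count is constant.

Milch et al. (2008) obtain such pieces by converting constraints to normal form. Kisyński and Poole (2009) showed that this can create a Bell number of parfactors, and recommended a #CSP solver that returns the conditional counts directly. Taghipour et al. (2013) went further. They allow arbitrary relations as constraints, and their *count normalization* creates one parfactor for each distinct count. Mittal et al. (2015) give another enriched constraint language. On the star-shaped constraints that Kisyński and Poole use against normal form, eliminating the center produces only linearly many counts. One might therefore hope that Bell numbers are an artifact of a weak constraint language.

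We show how far this hope is justified in the worst case. Suppose the constraints are inequalities between $k$ parameters. For a population of size $k^\alpha$, with $\alpha\ge1$, count normalization reduces the Bell number to its power $\alpha/(\alpha+1)+o(1)$, and no further. For sufficiently large populations, the saving is worth only about $\sqrt k$ of the $k$ parameters. Both lower bounds hold when the constraints between eliminated parameters form a tree. They also apply to every representation of a certain marginal by parfactors with explicit tables, including overlapping parfactors. We obtain corresponding results for constraints with constants. No complexity assumption is used.

We know of no earlier determination of the worst case of count normalization. In graph theory, a conditional count is a value of a restrained chromatic polynomial (Erey, 2015). The closest result we know there is by Miyazaki et al. (2025). They prove that chromatic polynomials take exponentially many values at any fixed point other than $0,1,2$ as the graph varies. In our problem the graph is fixed and only a partial coloring varies.

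Section 2 fixes notation. Section 3 bounds the number of counts from above and connects it to the size of a marginal. The constructions are in Section 4.

## 2 PRELIMINARIES

We write $\log$ for the logarithm to base 2, and $[E]$ for the indicator of a statement $E$. The notation $\tilde\Theta$ hides powers of $\log k$.

### 2.1 PARFACTORS AND CONDITIONAL COUNTS

All parameters range over one population of $n$ individuals. A *term* is a parameter or a constant, and distinct constants name distinct individuals. A *constraint set* $\mathcal C$ is a set of inequalities, each between a parameter and a term. A *parfactor* $\langle\mathcal C,\mathcal V,\mathcal F\rangle$ also has parameterized random variables $\mathcal V$ and a table $\mathcal F$ on their ranges. It stands for one copy of $\mathcal F$ for each assignment to its parameters that satisfies $\mathcal C$.

Divide the parameters into $r$ *kept* parameters $\mathbf X$ and $m$ *eliminated* parameters $\mathbf Y$. The *conditional count* of an assignment $\mathbf x$ is

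$$N(\mathbf x)=|\{\mathbf y:(\mathbf x,\mathbf y)\text{ satisfies }\mathcal C\}|.$$

Summing out $f$ from $\langle\mathcal C,\{h(\mathbf X),f(\mathbf X,\mathbf Y)\},\mathcal F\rangle$ leaves the factor $(\sum_f\mathcal F)^{N(\mathbf x)}$ on $h(\mathbf x)$.

Let $D(k,c,n)$ be the largest number of distinct nonzero values of $N$. The maximum is over constraint sets with at most $k$ parameters and at most $c$ constants, and over all divisions of the parameters. Thus $D(k,c,n)$ is the worst-case number of parfactors created by count normalization of one such constraint set.

**Example 1.** Let $\mathcal C=\{Y\ne X_1,\dots,Y\ne X_r\}$ and $n>r$. Normal form needs one parfactor for each partition of $X_1,\dots,X_r$. However, $N(\mathbf x)=n-|\{x_1,\dots,x_r\}|$ takes only $r$ values. Apart from one constant, these are the constraints of Example 10 in Kisyński and Poole (2009).

We call constants and kept parameters *given terms*. For a set $\mathcal T$ of given terms, $\mathcal T(\mathbf x)$ is the set of their values.

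**Example 2.** Suppose an eliminated parameter $V$ must differ from an eliminated parameter $W$ and from a set $\mathcal T$ of given terms, and has no other constraints. We call $V$ a *leaf* attached to $W$. When $W=u$, the number of values available to $V$ is

$$n-|\mathcal T(\mathbf x)|-1+[u\in\mathcal T(\mathbf x)].\tag{1}$$

A leaf therefore responds to whether $W$ equals a term of $\mathcal T$. All our constructions use this effect.

### 2.2 BELL NUMBERS

An assignment $\mathbf x$ partitions the kept parameters into *blocks* of equal value. The number of partitions of a $j$-element set is the Bell number $\varpi_j$. Its asymptotic formula (Moser and Wyman, 1955) gives

$$\varpi_{j+1}/\varpi_j\sim j/\ln j,\qquad \varpi_j=j^{(1-o(1))j}.\tag{2}$$

## 3 CONDITIONAL COUNTS AND LIFTED INFERENCE

### 3.1 UPPER BOUNDS

**Proposition 1.** *Consider a constraint set with $r$ kept parameters, $m$ eliminated parameters and $c$ constants, where $r+m\le k$. The number of distinct nonzero conditional counts is at most*

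*(i) $\min\{(c+r)^r,\ n^m\}$;*

*(ii) $\min\{\varpi_r,\ (k+1)^{m^2}\}$, if $c=0$;*

*(iii) $\varpi_r2^{rm}$, whatever the value of $c$.*

*Proof.* (i) The count depends only on the equalities among given terms, which can hold in at most $(c+r)^r$ patterns. A nonzero count is an integer between $1$ and $n^m$.

For the other parts, suppose $\mathbf x$ satisfies the constraints that involve no eliminated parameter, since otherwise $N(\mathbf x)=0$. For a set $U$ of eliminated parameters, let $\mathcal E_U$ be the set of given terms from which some member of $U$ must differ. Inclusion–exclusion, as in Whitney (1932), gives

$$N(\mathbf x)=\sum_A(-1)^{|A|}\prod_U\bigl(n-|\mathcal E_U(\mathbf x)|\bigr).\tag{3}$$

Here $A$ ranges over subsets of the inequalities between eliminated parameters, and $U$ ranges over the components of the graph $(\mathbf Y,A)$.

(ii) Without constants, (3) is a monic polynomial in $n$ of degree $m$ that depends only on the partition of $\mathbf x$. It is determined by its values at $r+1,\dots,r+m$. These are conditional counts in populations of size at most $k$, so they are integers in $[0,k^m]$. Hence at most $(k^m+1)^m\le(k+1)^{m^2}$ polynomials occur.

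(iii) For each $i$ and $j$, record whether $x_i$ is named by a constant from which $Y_j$ must differ. These $rm$ bits and the partition of $\mathbf x$ determine every $|\mathcal E_U(\mathbf x)|$ in (3). □

### 3.2 ARBITRARY CONSTRAINT LANGUAGES

A large number of counts does not by itself force a large representation. Overlapping parfactors could, for instance, express each count by its binary digits. One further summation removes this possibility.

**Proposition 2.** *Let $\mathcal C$ have $D$ distinct nonzero conditional counts. Consider the parfactor*

$$\langle\mathcal C,\{h(\mathbf X),h'(\mathbf X),f(\mathbf X,\mathbf Y)\},\mathcal F\rangle$$

*with Boolean functors, where $\mathcal F=2$ if $h$ and $h'$ are both true and $\mathcal F=1/2$ otherwise. Suppose a set of parfactors, with arbitrary relations as constraints, has product proportional to the marginal on all instances of $h$. Then its tables contain at least $D$ distinct entries.*

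*Proof.* Fix $\mathbf x$ with $N=N(\mathbf x)>0$. Summing out the variables $f(\mathbf x,\mathbf y)$ gives $4^N$ if $h(\mathbf x)$ and $h'(\mathbf x)$ are true, and $1$ otherwise. After $h'(\mathbf x)$ is summed out, changing $h(\mathbf x)$ from false to true multiplies the marginal by $(4^N+1)/2$.

In any representation, this number is a ratio of products of nonzero table entries. Its logarithm therefore lies in the rational span of the logarithms of their absolute values. It suffices to show that the numbers $\log((4^N+1)/2)$, for $N\ge1$, are linearly independent over $\mathbb Q$.

By Zsigmondy's theorem (1892), for each $N\ge1$ there is a prime modulo which $4$ has order exactly $2N$. This prime is odd, divides $4^N+1$, and divides no $4^{N'}+1$ with $1\le N'<N$. Applying this to the largest $N$ in a supposed multiplicative relation gives a contradiction. □

Count normalization represents this marginal by $D$ tables of two entries each, so it is optimal within a factor of two. Every lower bound on $D(k,c,n)$ below is thus also a lower bound on the size of a marginal of one parfactor.

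## 4 THEORETICAL RESULTS

### 4.1 NUMBER OF COUNTS VS. POPULATION SIZE

Proposition 1(i) compares the information in $\mathbf x$ with the number of bits in $N(\mathbf x)$. Our first theorem shows that inequality constraints can use almost all of both.

**Theorem 1.** *Let $n\ge\max\{k,c\}$ and $0\le c\le2^{k^{1/3}}$. Put $\gamma=\log\max\{k,c\}$ and $\nu=\log n$. As $k\to\infty$, uniformly in $c$ and $n$,*

$$\log D(k,c,n)=\Bigl(1+O\Bigl(\frac{\log\log k}{\log k}\Bigr)\Bigr)\,k\,\frac{\gamma\nu}{\gamma+\nu}.$$

*The lower bound holds even if the inequalities between eliminated parameters form a tree.*

By (2), for $c=0$ and $n=k^\alpha$ this gives $\varpi_k^{\alpha/(\alpha+1)+o(1)}$.

The construction makes $N(\mathbf x)$ spell out $\mathbf x$ in a positional number system. Separating contributions by attached vertices is a familiar device in counting reductions (see Valiant, 1979). Here the difficulty is economy: almost every eliminated parameter must carry almost $\log n$ bits. We achieve this by letting all positions share one small group of parameters that computes the digits.

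A *list coloring* of a graph gives each vertex a color from its list, with different colors on adjacent vertices.

**Lemma 1.** *For every integer $t\ge1$ there is a rooted tree with at most $2\log t+1$ vertices, with lists contained in $\{1,2,3\}$, that has exactly $t$ list colorings. The root has color $1$ in one of them and color $2$ in all the others.*

*Proof.* Put $w=t-1$. For $w=0$ and $w=1$, take one vertex with list $\{1\}$ or $\{1,2\}$. To pass from $w$ to $2w$, attach a vertex with list $\{1,3\}$ to the root.

To pass from $w$ to $w+1$, attach a new root with list $\{2,3\}$ to the old root. The new root has color $2$ in one coloring and color $3$ in $w+1$ colorings. Then permute the names of the colors. Following the binary expansion of $w$ adds at most $2\log w$ vertices. □

Fix $p\ge3$ given terms $Z_1,\dots,Z_p$, called *pads*, which will always take distinct values. An individual is *ordinary* if it is not the value of a pad. Put

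$$a=n-p-1,\qquad g=1+a^2.$$

Assume $a\ge2$, and let $s\ge3$ be an integer. A *guard* is a leaf that must differ from all pads. By (1), it has $a$ values if the parameter to which it is attached has an ordinary value, and $a+1$ values otherwise.

**Lemma 2.** *Let $\mathcal T$ be a set of given terms and let $d\ge0$ be an integer. There is a tree of eliminated parameters, joined to a parameter $Y_0$ by one inequality, and there are integers $\delta_0,\delta_1$, with the following properties.*

*(i) If the terms of $\mathcal T$ take distinct ordinary values and $Y_0$ takes an ordinary value $u$, then the tree has exactly $\delta_\beta$ satisfying assignments, where $\beta=[u\in\mathcal T(\mathbf x)]$.*

*(ii) $\gcd(\delta_0,a)=1$ and $\delta_1\equiv g^{2^d}\delta_0\pmod{a^s}$.*

*(iii) The tree has at most $3+(s+1)(2\lambda+1)$ parameters, where $\lambda=d$ if $s=3$ and $\lambda=(s-2)\log a$ otherwise.*

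*Proof.* Take the tree of Lemma 1 for a value of $t$ chosen below. Turn its vertices into eliminated parameters and its edges into inequalities. Require each parameter to differ from $Z_i$ for every $i$ outside its list, and give it $s$ guards. If it takes an ordinary value, these guards contribute the factor $a^s$. Modulo $a^s$, therefore, only list colorings contribute. Each contributes the same power $\omega$ of $a+1$.

Add a parameter $V$ with two guards. It must differ from the root, from $Y_0$, from the terms of $\mathcal T$, and from all pads except $Z_2$.

Let $P_1$ count the assignments to the other new parameters when $V=Z_2$. Let $P_0$ count them when $V$ has a fixed ordinary value. These parameters are constrained only by one another, $V$ and the pads, so $P_0$ is the same for all ordinary values. Lemma 1 gives

$$P_1\equiv\omega(a+1)^2,\qquad P_0\equiv\omega a^2t\pmod{a^s}.$$

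Put $\eta=a-|\mathcal T|$. There are $\eta+\beta$ ordinary values available to $V$, so (i) holds with $\delta_\beta=P_1+(\eta+\beta)P_0$. Also $\delta_0\equiv1\pmod a$.

Write $g^{2^d}=1+a^2\mu$. Then

$$\delta_1-g^{2^d}\delta_0\equiv\omega a^2\bigl(t(1-\mu a^2\eta)-\mu(a+1)^2\bigr)\pmod{a^s}.$$

The coefficient $1-\mu a^2\eta$ is coprime to $a$. Hence some $t\in\{1,\dots,a^{s-2}\}$ makes the right side vanish. If $s=3$ we may take $t=2^d$ instead, because $\mu\equiv2^d\pmod a$. This proves (ii) and (iii). □

Given an integer $K\ge2$, from now on let $s\ge3$ be least with $a^{s-2}\ge K$, and put $L=\lceil2\log K\rceil$. Minimality gives

$$a^{s-2}\le a^{2(s-3)}<K^2\le2^L\qquad\text{if }s>3.\tag{4}$$

**Lemma 3.** *The powers $g^0,\dots,g^{K-1}$ are distinct modulo $a^s$. Moreover, for each integer $0\le z<K$ there is an integer $0\le\kappa<2^L$ with $g^\kappa\equiv1+a^2z\pmod{a^s}$.*

*Proof.* Let $v_P$ denote the exponent of a prime $P$. For $P\mid a$ and $\kappa\ge1$, the lifting-the-exponent identity gives $v_P(g^\kappa-1)=v_P(a^2)+v_P(\kappa)$. It applies also to $P=2$, since then $4\mid g-1$. Thus $g$ has order $a^{s-2}\ge K$ modulo $a^s$.

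Its powers therefore exhaust the $a^{s-2}$ residues that are congruent to $1$ modulo $a^2$. For $s>3$, the second claim follows from (4). For $s=3$, take $\kappa=z$. □

Let $\mathcal T_0,\dots,\mathcal T_{L-1}$ be sets of given terms. Let $\mathcal G_1,\dots,\mathcal G_q$ be disjoint sets of given terms with at most $p$ members in total. Call $\mathbf x$ *admissible* if the pads take distinct values and, within each of the sets $\mathcal T_0,\dots,\mathcal T_{L-1}$ and $\bigcup_j\mathcal G_j$, the terms take distinct ordinary values. Define the *code* of an individual $u$ and the $j$-th *digit* of $\mathbf x$ as

$$\kappa_{\mathbf x}(u)=\sum_{d<L}2^d[u\in\mathcal T_d(\mathbf x)]\qquad\text{and}\qquad\sum_{u\in\mathcal G_j(\mathbf x)}g^{\kappa_{\mathbf x}(u)}\bmod a^s.$$

**Lemma 4.** *There is a constraint set whose eliminated parameters form a tree of size $sq+O(sL^2)$, with the following property. Suppose two admissible assignments have different $j$-th digits, and give the same multiset of codes to the values of $\mathcal G_i$ for every $i<j$. Then their conditional counts differ.*

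*Proof.* Take an eliminated parameter $Y_0$ that must differ from all pads. For each $d<L$, attach the tree of Lemma 2 for $\mathcal T_d$ and $d$. By (4), each has $O(sL)$ parameters. When $Y_0=u$, these trees together have exactly $\Delta(\kappa_{\mathbf x}(u))$ assignments, for a function $\Delta$ that does not depend on $\mathbf x$. It satisfies

$$\Delta(\kappa)\equiv\Delta(0)g^\kappa\pmod{a^s},\qquad\gcd(\Delta(0),a)=1.$$

For each $j\le q$, attach $s$ leaves to $Y_0$. Each must differ from the terms of $\mathcal G_1\cup\dots\cup\mathcal G_j$, and from enough pads to bring the total to $p$ given terms. By (1), such a leaf has $a+1$ values if $Y_0$ equals a term of that union, and $a$ values otherwise. Summing over $Y_0$ gives

$$N(\mathbf x)\equiv\sum_{i=1}^qa^{s(i-1)}(a+1)^{s(q-i+1)}\sum_{u\in\mathcal G_i(\mathbf x)}\Delta(\kappa_{\mathbf x}(u))\pmod{a^{sq}}.$$

Compare the two assignments modulo $a^{sj}$. The terms with $i<j$ agree exactly, and those with $i>j$ vanish. What remains is the difference of the $j$-th digits, multiplied by $a^{s(j-1)}$ and by a number coprime to $a$. This is nonzero modulo $a^{sj}$. □

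*Proof of Theorem 1.* Proposition 1(i) gives

$$\log D(k,c,n)\le\max_{r+m\le k}\min\{r(\gamma+1),m\nu\}\le k\frac{(\gamma+1)\nu}{\gamma+1+\nu},$$

which is the required upper bound. For the lower bound, let $k$ be large and put

$$b=\lceil\log k\rceil,\qquad q=\Bigl\lfloor\frac{k-k^{3/4}}{b(1+\gamma/\nu)+7}\Bigr\rfloor.$$

Since $\gamma\le\nu$, we have $q=\Theta(k/\log k)$.

*Case $c\le4k$.* We use no constants. The kept parameters are $p=q$ pads, parameters $A_1,\dots,A_q$, and parameters $X_{\ell,i}$ for $0\le\ell<b$ and $0\le i<q$. Put $w=\lceil\log q\rceil$, $K=2^{wb}$ and $\mathcal G_j=\{A_j\}$. For $d<w$, let $\mathcal T_{\ell w+d}$ consist of those $X_{\ell,i}$ for which bit $d$ of $i$ is $1$. The remaining sets $\mathcal T_d$ are empty.

Fix $2q$ distinct values for the pads and the $A_j$. For each $\ell$, assign the values of the $A_j$ to $X_{\ell,0},\dots,X_{\ell,q-1}$ in any order. These $(q!)^b\ge(q/3)^{bq}$ assignments are admissible.

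If $A_j=X_{\ell,i_\ell}$ for each $\ell$, then the value of $A_j$ has code $\sum_\ell i_\ell2^{\ell w}<K$. Two different assignments therefore give different codes to some $A_j$. At the first such $j$, their digits differ by Lemma 3. By Lemma 4, their counts differ.

*Case $c>4k$.* Take $p=k$ constants as pads. Put $R=\lfloor c/(2b)\rfloor\ge q$ and $K=R^b$, and take further constants $u_{\ell,i}$ for $0\le\ell<b$ and $0\le i<R$. By Lemma 3, we can choose for $u_{\ell,i}$ a code $\kappa<2^L$ with

$$g^\kappa\equiv1+a^2iR^\ell\pmod{a^s}.$$

Put this constant in $\mathcal T_d$ exactly when bit $d$ of $\kappa$ is $1$. The kept parameters are $X_{\ell,j}$ for $0\le\ell<b$ and $1\le j\le q$. Let $\mathcal G_j=\{X_{0,j},\dots,X_{b-1,j}\}$; these sets have $bq\le p$ members in total.

For each $\ell$, give $X_{\ell,1},\dots,X_{\ell,q}$ distinct values among the $u_{\ell,i}$. These $\bigl(\binom Rq q!\bigr)^b\ge(R/3)^{bq}$ assignments are admissible.

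If $X_{\ell,j}=u_{\ell,i_\ell}$ for each $\ell$, then the $j$-th digit is $b+a^2\sum_\ell i_\ell R^\ell$ modulo $a^s$. The sum is less than $K\le a^{s-2}$, so the digit determines all the $i_\ell$. Apply Lemma 4 at the first $j$ for which two assignments differ on $\mathcal G_j$. Again their counts differ.

*Size.* In both cases $a\ge n/2$ and $\log K\le b\gamma$. Hence

$$s\le3+\frac{b\gamma}{\nu-1}\le\frac{b\gamma}{\nu}+5,\qquad sL^2=O(b^3\gamma^2)=o(k^{3/4}).$$

There are at most $(b+2)q$ kept parameters. The total number of parameters is therefore at most $q(b(1+\gamma/\nu)+7)+k^{3/4}\le k$.

At most one of the distinct counts is zero. Both cases thus give

$$\log D(k,c,n)\ge bq\,(\gamma-O(\log\log k)).$$

Finally, $bq=(1-O(1/\log k))\,k\nu/(\gamma+\nu)$ and $\gamma\ge\log k$. □

### 4.2 COUNT NORMALIZATION VS. NORMAL FORM

Without constants, splitting into normal form creates at most $\varpi_k$ nonempty pieces, because each piece accounts for at least one partition of the parameters. For large populations we can locate $D(k,0,n)$ much more precisely against this benchmark.

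**Theorem 2.** *There is an absolute constant $C$ such that, for all sufficiently large $k$ and all $n\ge2^{\sqrt k\log^4k}$,*

$$\varpi_{k-\lceil C\sqrt k\log^{5/2}k\rceil}\ \le\ D(k,0,n)\ \le\ \varpi_{k-\lceil\sqrt k/2\rceil}.$$

*The lower bound holds even if the inequalities between eliminated parameters form a star.*

Only about $\sqrt k$ parameters may now be eliminated, so we store information in *pairs* of leaves. Each kept parameter is hashed to a few leaves, in the manner of a Bloom filter (Bloom, 1970). To test whether some block meets two given leaves, we select the first leaf by a pole of a rational function, and the second by a prime in the denominator of its residue.

Let $k$ be large, and put

$$b=\lceil12\ln k\rceil,\quad H=\lceil4\sqrt{kb}\rceil,\quad T=\lceil20\ln^2k\rceil,\quad S=TH,\quad r=k-12S-1.$$

Thus $S=\Theta(\sqrt k\log^{5/2}k)$. There are $T$ *rounds*, each with its own $H$ *rows* and $H$ *columns*, all numbered from $0$. Give each row and column $v$ a *size* $e_v$:

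$$e_v=\begin{cases}8S+1+2(tH+i)&\text{for row }i\text{ of round }t,\\ 2S+2(tH+j)&\text{for column }j\text{ of round }t.\end{cases}$$

All sizes are distinct. Row sizes are odd and lie in $(8S,10S)$. Column sizes are even and lie in $[2S,4S)$.

Each $x\in\{1,\dots,r\}$ will *pick* a row $\rho_t(x)$ and a column $\sigma_t(x)$ in every round $t$. Let $\pi$ be a partition of $\{1,\dots,r\}$, and let $(x,y)$ be an ordered pair of distinct elements. For this pair, round $t$ is

- *prime* if $e_{\rho_t(x)}-e_{\sigma_t(y)}$ is prime;
- *spoiled by $\pi$* if some pair $(x',y')\ne(x,y)$ lies within one block of $\pi$ and has $\rho_t(x')=\rho_t(x)$ and $\sigma_t(y')=\sigma_t(y)$. Here $x'=y'$ is allowed.

Call $\pi$ *good* if every pair has more unspoiled prime rounds than spoiled prime rounds.

**Lemma 5.** *The picks can be made so that each row and column is picked by at most $S$ elements and at least $\varpi_r/4$ partitions are good.*

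*Proof.* At most $\binom r{b+1}\varpi_{r-b}$ partitions have a block with more than $b$ elements. By (2), their proportion is at most

$$\frac{k^{b+1}}{b!}\Bigl(\frac{2\ln k}{k}\Bigr)^b\le k\Bigl(\frac{6\ln k}{b}\Bigr)^b\le k2^{-b}<\frac12.$$

Fix a partition $\pi$ with no such block. Make all picks independently and uniformly at random.

Consider one pair $(x,y)$ and one round. The difference of sizes is $6S+1+2(i-j)$, where $i$ and $j$ are uniform in $\{0,\dots,H-1\}$. Each odd number in $[6S+1,6S+1+H]$ occurs with probability at least $1/(2H)$.

The number of primes up to $z$ is $\operatorname{li}(z)+O(z/\ln^4z)$, by the prime number theorem with its classical error term (Montgomery and Vaughan, 2007). Since $H=\Theta(S/\ln^2S)$, our interval contains $(1+o(1))H/\ln S\ge H/\ln k$ primes. So the round is prime with probability $\theta\ge1/(2\ln k)$.

Now condition on $\rho_t(x)$ and $\sigma_t(y)$. At most $kb$ pairs $(x',y')$ within a block have $x'\ne x$ and $y'\ne y$. Each spoils the round with probability $H^{-2}$. At most $2b$ other pairs can spoil it, each with probability $H^{-1}$. The conditional probability of spoiling is therefore at most $kb/H^2+2b/H\le1/8$.

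Give the round a score $\xi_t$, equal to $1$ if it is prime and unspoiled, $-1$ if it is prime and spoiled, and $0$ otherwise. Then

$$\mathbb E\,2^{-\xi_t}\le1-\theta+\theta\Bigl(\frac78\cdot\frac12+\frac18\cdot2\Bigr)=1-\frac{5\theta}{16}.$$

The rounds are independent, so Markov's inequality gives

$$\Pr\Bigl(\sum_t\xi_t\le0\Bigr)\le\exp(-5\theta T/16)\le k^{-3}.$$

By a union bound over pairs, $\pi$ is good with probability at least $1-1/k$.

The probability that some row or column is picked more than $S$ times is at most $2S\binom kSH^{-S}\le2S\,2^{-S}$. So with probability at least $1/2$, this does not happen and $\pi$ is good. Averaging over $\pi$ proves the lemma. □

*Proof of Theorem 2.* For the upper bound, apply Proposition 1(ii). If $m\ge\sqrt k/2$, at most $k-\lceil\sqrt k/2\rceil$ parameters are kept. Otherwise there are at most $(k+1)^{k/4}$ counts, which by (2) is below the claimed bound.

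For the lower bound, fix picks as in Lemma 5. For a block $B$, let $\tau(B)$ be the set of rows and columns picked by its members. Let $d_v(\pi)\le S$ be the number of blocks $B$ of $\pi$ with $v\in\tau(B)$. There are at most $(S+1)^{2S}$ vectors $(d_v(\pi))_v$. Hence some family $\mathcal P$ of good partitions shares one vector $(d_v)_v$ and satisfies

$$|\mathcal P|\ge\frac{\varpi_r}{4(S+1)^{2S}}\ge\varpi_{r-2S-1}=\varpi_{k-14S-2}.\tag{5}$$

The second inequality holds because, by (2), $\varpi_j/\varpi_{j-1}\ge S+1$ for $j\ge k/2$.

*The constraints.* The kept parameters are $X_1,\dots,X_r$ and $10S$ pads. The eliminated parameters are a center $Y_0$ and one leaf attached to it for each row and column $v$. This makes $k$ parameters. Leaf $v$ must differ from $X_x$ for every $x$ that picked $v$, and from the first $e_v-d_v$ pads.

For $\pi\in\mathcal P$, assign values to the $X_x$ according to $\pi$, and give the pads distinct new values. The given terms then exclude exactly $e_v$ values at leaf $v$. By (1), the conditional count is a polynomial $N_\pi(n)$ with

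$$\frac{N_\pi(n)}{\prod_v(n-e_v-1)}=n+\Psi(n)+\sum_{B\in\pi}(\phi_B(n)-1),\qquad\phi_B(n)=\prod_{v\in\tau(B)}\frac{n-e_v}{n-e_v-1}.\tag{6}$$

Here $\Psi$ is the analogous sum over the pads, and does not depend on $\pi$.

*The polynomials are distinct.* Let $\pi\ne\pi'$ belong to $\mathcal P$. Exchanging them if necessary, choose $x,y$ that share a block of $\pi$ but not of $\pi'$. The prime rounds of $(x,y)$ do not depend on the partition. Since both partitions are good, some prime round $t$ is spoiled by neither. Put

$$v=\rho_t(x),\qquad w=\sigma_t(y),\qquad P=e_v-e_w.$$

Then $P$ is a prime greater than $4S$. Exactly one block $B$ of $\pi$ has $v,w\in\tau(B)$, and no block of $\pi'$ does.

The residue of $\phi_B$ at $n=e_v+1$ is zero if $v\notin\tau(B)$. Otherwise it is

$$\prod_{u\in\tau(B)\setminus\{v\}}\frac{e_v-e_u+1}{e_v-e_u}.$$

If $u$ is a row, the numerator and denominator are nonzero and smaller than $P$ in absolute value. If $u$ is a column, both lie strictly between $0$ and $2P$. In that case the numerator is even, and the denominator equals $P$ only for $u=w$.

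Thus the residue has $P$ in its reduced denominator exactly when $v,w\in\tau(B)$. The sum of these residues has $P$ in its reduced denominator for $\pi$, but not for $\pi'$. By (6), $N_\pi\ne N_{\pi'}$.

*The counts are distinct.* Suppose the kept parameters take $j\le k$ distinct values. Then $N_\pi$ is $(n-j)\prod_v(n-e_v-1)$ plus $j$ further products of $2S$ linear factors. Since $e_v+2\le k$, its integer coefficients have absolute value at most $(2k+1)k^{2S}$.

A positive integer root of $N_\pi-N_{\pi'}$ divides its lowest nonzero coefficient. Such a root is therefore smaller than $k^{2S+2}\le2^{\sqrt k\log^4k}$. For every $n$ in the theorem, the counts of the members of $\mathcal P$ are distinct. They are positive because $n>k$. Now (5) completes the proof. □

### 4.3 UNRESTRICTED CONSTANTS

Theorem 1 needs some restriction on $c$, because the number of counts eventually stops growing as constants are added.

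**Theorem 3.** $\displaystyle\max_{c,n}\log D(k,c,n)=k^2/4+O(k\log k)$.

*Proof.* The upper bound is Proposition 1(iii).

For the lower bound, put $r=\lfloor(k-1)/2\rfloor$ and $l=k-1-r$. For $\tau\subseteq\{1,\dots,l\}$, define

$$\psi_\tau(t_1,\dots,t_l)=\prod_{v=1}^l(t_v+[v\in\tau]).$$

These polynomials are linearly independent, since they form the tensor product of the bases $\{t_v,t_v+1\}$. Their sums over different $r$-element families of sets $\tau$ are therefore different polynomials. Choose integers $t_v\ge2^l$ at which all these sums take different values, and let $n=2^l+1+\max_vt_v$.

Introduce a constant $u_\tau$ for each $\tau$. Let an eliminated parameter $Y_0$ differ from kept parameters $X_1,\dots,X_r$, and attach $l$ leaves to it. Leaf $v$ must differ from exactly $n-t_v-1$ constants, chosen to include $u_\tau$ if and only if $v\in\tau$. The bounds on $t_v$ and $n$ make this possible.

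By (1), the leaves have $\psi_\tau(t_1,\dots,t_l)$ assignments when $Y_0=u_\tau$. If the kept parameters take distinct values $u_{\tau_1},\dots,u_{\tau_r}$, the count is positive and equals a fixed number minus $\sum_i\psi_{\tau_i}(t_1,\dots,t_l)$. This gives

$$\binom{2^l}{r}\ge(2^l/r)^r=2^{k^2/4-O(k\log k)}$$

distinct counts. □

## 5 CONCLUSIONS AND FUTURE WORK

Expressive constraint languages avoid the Bell-number growth in Example 1, but superexponential growth remains in the worst case. Without constants, a population of size $k$ already permits $\varpi_k^{1/2+o(1)}$ conditional counts, and a sufficiently large population permits $\varpi_k2^{-\tilde\Theta(\sqrt k)}$. By Proposition 2, no splitting strategy, #CSP solver or constraint language can write the corresponding marginal with fewer table entries.

These results are asymptotic in the number of parameters, and they concern explicit tables for the marginal on all instances of a parameterized random variable. They do not bound the time for a single ground query, or the size of a symbolic representation that leaves the counts unevaluated.

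Two quantitative questions remain. One is whether the logarithmic factor in Theorem 2 can be removed. The other is how $D(k,c,n)$ passes from the formula of Theorem 1 to the limit of Theorem 3 as the number of constants grows.

## References

B. H. Bloom (1970). Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM* 13(7).

R. de Salvo Braz, E. Amir and D. Roth (2007). Lifted first-order probabilistic inference. In *Introduction to Statistical Relational Learning*. MIT Press.

A. Erey (2015). *An Investigation on Graph Polynomials*. PhD thesis, Dalhousie University.

J. Kisyński and D. Poole (2009). Constraint processing in lifted probabilistic inference. In *UAI*. arXiv:1205.2635.

B. Milch, L. S. Zettlemoyer, K. Kersting, M. Haimes and L. P. Kaelbling (2008). Lifted probabilistic inference with counting formulas. In *AAAI*.

H. Mittal, A. Mahajan, V. Gogate and P. Singla (2015). Lifted inference rules with constraints. In *NIPS*.

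R. Miyazaki, C. Pohoata and M. Zheng (2025). Chromatic polynomial evaluation spectra. arXiv:2512.19600.

H. L. Montgomery and R. C. Vaughan (2007). *Multiplicative Number Theory I: Classical Theory*. Cambridge University Press.

L. Moser and M. Wyman (1955). An asymptotic formula for the Bell numbers. *Transactions of the Royal Society of Canada* 49.

D. Poole (2003). First-order probabilistic inference. In *IJCAI*.

N. Taghipour, D. Fierens, J. Davis and H. Blockeel (2013). Lifted variable elimination: Decoupling the operators from the constraint language. *Journal of Artificial Intelligence Research* 47, 393–439.

L. G. Valiant (1979). The complexity of enumeration and reliability problems. *SIAM Journal on Computing* 8(3).

H. Whitney (1932). A logical expansion in mathematics. *Bulletin of the American Mathematical Society* 38.

K. Zsigmondy (1892). Zur Theorie der Potenzreste. *Monatshefte für Mathematik und Physik* 3.
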